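\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\proof}{\noindent {\bf Proof:}\ \ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\br}{\bar{r}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{The First-Order Complexity\\ of Blackwell's Approachability}
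\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blackwell's approachability strategy, like the algorithms later derived from Online Convex Optimization, alternates between updating a steering vector and solving the scalar zero-sum game that this vector defines. The update can be a single gradient step. Since the steering vector moves slowly, one may hope to make the second step equally cheap. We prove that this is impossible. When the game is accessed through gradients of its payoff, the worst-case cost of coming within $\eps$ of a convex target equals, up to logarithmic factors, the number of stages needed {\em times} the cost of solving one scalar game from scratch. This cost is $\tilde\Theta(\eps^{-8/3})$ for finite games. It is $\tilde\Theta(\eps^{-3})$ for Euclidean action sets, already with three-dimensional payoffs. For smooth targets the corresponding costs are $\tilde\Theta(\eps^{-5/3})$ and $\tilde\Theta(\eps^{-2})$. Approachability is therefore polynomially harder than no-regret learning: with a bounded number of gradients per stage, its optimal rate is $T^{-3/8}$ or $T^{-1/3}$ rather than $T^{-1/2}$.
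\end{abstract}

\section{Introduction}

In a repeated game with vector payoffs, a set $S$ is {\em approachable} if one player, the agent, can drive the average payoff to $S$ whatever the other player, Nature, does. Blackwell \cite{black} characterized the approachable convex sets, and gave a strategy whose distance from $S$ after $T$ stages is $O(T^{-1/2})$. The same rate governs no-regret learning \cite{hannan} and its extension to Online Convex Optimization (OCO) \cite{zink}, where it is attained with one gradient evaluation per stage.

The two theories are commonly described as equivalent. Regret minimization is an instance of approachability \cite{black2}. Conversely, Abernethy, Bartlett and Hazan \cite{ABH} turned online linear optimization algorithms into approachability strategies. Shimkin \cite{shimkin} gave a direct form of this reduction through the support function of $S$. He also identified Blackwell's strategy with Follow the Leader, and obtained the faster rate $O(\log T/T)$ for targets with a smooth boundary. Subsequent work has examined which reductions preserve rates \cite{dann}, added further problems to the equivalence \cite{lee}, and treated action sets that are accessible only through approximation algorithms \cite{garber}.

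The reductions of \cite{ABH,shimkin} leave one step to a black box. At every stage the online algorithm supplies a {\em steering vector} $w_t$, and the agent must then find an optimal, or sufficiently good, action in the scalar game obtained by projecting the payoffs onto $w_t$. Response-based algorithms \cite{BS,AFFLS} also solve a scalar game at every stage. There are reasons to suspect that this is wasteful. In the gradient-based algorithm of \cite{shimkin}, consecutive steering vectors differ by $O(t^{-1/2})$, which is also the accuracy to which the games must be solved. The previous solution is thus always within a constant factor of being good enough. Besides, the agent's task is only to control an average, and a different kind of strategy might avoid scalar games altogether. Can approachability be obtained at the price of OCO, namely a few gradients per stage?

We show that it cannot, and determine the actual price. Let the cost of a strategy be the number of its stages plus the number of its gradient evaluations. Solving a new scalar game at each stage reaches distance $\eps$ at a cost of roughly
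$$
\frac{1}{\eps(\eps+\rho)}\times\big(\text{cost of solving one scalar game to accuracy }\eps\big),
$$
where $\rho=0$ for a general convex target, and $1/\rho$ bounds the curvature of a smooth one. Our main result is that {\em no strategy improves on this product by more than logarithmic factors}. For finite games we prove this by a reduction from solving a single matrix game. The complexity of that problem was recently found to be $\tilde\Theta(\eps^{-2/3})$ \cite{KS,KOS,WF}, which gives $\tilde\Theta(\eps^{-8/3})$ for general targets. For Euclidean action sets we give a self-contained proof of the bound $\tilde\Theta(\eps^{-3})$. It holds, up to translation, for every polytope in dimension three or more. No-regret learning costs $\tilde O(\eps^{-2})$ in both settings. As usual in oracle complexity, the size of the hard games grows with $1/\eps$.

To our knowledge, earlier lower bounds account for only one factor of the product at a time. The need for $\Omega(\eps^{-2})$ stages is classical. Lower bounds for a single scalar game appear in \cite{nem92,OX} for Euclidean sets and in \cite{KS,WF} for simplices. Closest in spirit is the result of Hazan and Kale \cite{HK} that a low-regret algorithm for a family of deviations computes approximate fixed points of these deviations. Their argument extracts one solution from a complete run, whereas we show that a run must pay for $\tilde\Omega(\eps^{-2})$ separate solutions.

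Section \ref{sec:model} defines the model and quotes the results that we use. Section \ref{sec:steer} gives the upper bound, and a converse to the steering argument on which both lower bounds rest. Finite games are treated in Section \ref{sec:finite} and Euclidean games in Section \ref{sec:euclid}. Section \ref{sec:rates} translates the results into convergence rates and closes with some remarks.

{\em Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $B_2$ is the unit ball. We write $\dist(z,S)$ for the distance from $z$ to $S$, and $h_S(w)=\sup_{s\in S}\inner{w}{s}$ for the support function. The simplex over a finite set $I$ is $\Delta(I)$, and $[n]=\{1,\dots,n\}$. A tilde in asymptotic notation hides factors that are polylogarithmic in the inverse accuracy and, for finite games, in the number of actions.

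\section{Model and Background}\label{sec:model}

\subsection{Approachability}

At stage $t=1,\dots,T$ the agent chooses $x_t\in X$ and Nature chooses $y_t\in Y$, where $X$ and $Y$ are compact convex sets of finite dimension. The reward is $r_t=r(x_t,y_t)\in\reals^d$, with $r$ bilinear, and $\br_t=\frac1t\sum_{k\le t}r_k$. We consider two classes of games.
\begin{itemize}
\item {\em Finite games.} Here $X=\Delta(I)$, $Y=\Delta(J)$, and $\|r(i,j)\|\le1$ for all $i,j$. Nature plays pure actions, and the reward is averaged over the agent's mixed action. This is the model of \cite{shimkin}.
\item {\em Euclidean games.} Here $X$ and $Y$ are contained in unit balls, and $\|r(x,y)\|\le\|x\|\,\|y\|$ for all vectors $x,y$. This is the model of \cite{ABH}, with the usual normalization for gradient methods.
\end{itemize}
In both classes $\|r_t\|\le1$. For $w\in\reals^d$, let $A_w$ be the matrix with $x^\top A_wy=\inner{w}{r(x,y)}$, and let $\val(w)=\min_{x\in X}\max_{y\in Y}x^\top A_wy$. Target sets are always nonempty, closed and convex.

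\begin{theorem}[Blackwell \cite{black}; see also \cite{ABH}]\label{thm:black}
The following are equivalent:
(i) $S$ is approachable;
(ii) $\val(w)\le h_S(w)$ for all $w\in\reals^d$;
(iii) for every $y\in Y$ there is $x\in X$ with $r(x,y)\in S$.
\end{theorem}

We call $S$ {\em $\rho$-smooth} if $S=S_0+\rho B_2$ for a closed convex set $S_0$. Every target is $0$-smooth, and for $\rho>0$ this is the interior sphere condition of \cite{shimkin}. The relevant number of stages will be
$$
K_*=K_*(\eps,\rho)=\frac{1}{\eps(\eps+\rho)}\,.
$$

\subsection{First-Order Strategies}

The agent knows $X$, $Y$ and $S$, and has unlimited memory and computing power. It observes $y_t$ and $r_t$ after stage $t$. Before each stage it may also make {\em oracle calls}. A call consists of arbitrary vectors $(w,x,y)$, and returns the gradient of $\inner{w}{r(x,y)}$ in all three arguments:
$$
r(x,y),\qquad A_wy,\qquad A_w^\top x .
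$$
A strategy has a horizon $T$ and a budget of calls. Both are fixed in advance, and the budget is respected whatever the answers are. The {\em cost} $N$ of the strategy is $T$ plus this budget. The calls may be distributed over time in any way.

\begin{definition}
Fix a class of games and sets $X,Y,S$. A strategy {\bf $\eps$-approaches} $S$ if $\E\,\dist(\br_T,S)\le\eps$ for every reward function in the class for which $S$ is approachable, and every strategy of Nature.
\end{definition}

The strategies of \cite{shimkin} determine $x_t$ from the history. For such {\em deterministic} strategies the definition requires $\dist(\br_T,S)\le\eps$ against every action sequence. We also allow (measurable) {\em randomized} strategies, which toss coins while computing $x_t$. Nature knows the mixed action $x_t$ when it chooses $y_t$, as it automatically does in the deterministic case.

Whenever we divide $T\ge K$ stages into $K$ {\em epochs}, these are consecutive intervals of length $\lfloor T/K\rfloor$ or $\lceil T/K\rceil$. Each length then lies between $T/(2K)$ and $2T/K$.

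\subsection{Scalar Games}

The duality gap of $(x,y)\in X\times Y$ in the game with matrix $A$ is
$$
\gap_A(x,y)=\max_{y'\in Y}x^\top Ay'-\min_{x'\in X}x'^\top Ay\ \ge\ 0 .
$$
A {\em product} with $A$ is a query $(x,y)\mapsto(A^\top x,Ay)$. Let $Q_D(n,\gamma)$ be the least number of products with which a deterministic algorithm finds a pair of mixed actions with gap at most $\gamma$, for every $A\in[-1,1]^{n\times n}$. Define $Q_R(n,\gamma)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on every $A$. Since $n$ products reveal the matrix, $Q_R\le Q_D\le n$.

\begin{proposition}[Known bounds]\label{prop:known}\ 
\begin{itemize}
\item[(a)] {\rm\cite{nem04}} If $X,Y$ lie in unit balls and $\|A\|\le1$, a pair with gap at most $\gamma$ can be found deterministically with $O(1/\gamma)$ products.
\item[(b)] {\rm\cite[Theorem 1.1]{KOS}} $Q_D(n,\gamma)=\tilde O(\gamma^{-2/3})$.
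\item[(c)] {\rm\cite[Theorem 5.1, $p=1$]{KS}} $Q_D(n,\gamma)=\tilde\Omega(\gamma^{-2/3})$ for some $n$ polynomial in $1/\gamma$.
\item[(d)] {\rm\cite{WF}} $Q_R(n,\gamma)=\tilde\Omega(\gamma^{-2/3})$ for a suitable $n=n(\gamma)$.
\end{itemize}
\end{proposition}

Parts (c) and (d) serve only to evaluate the bound of Theorem \ref{thm:finite}, for deterministic and randomized strategies respectively.

\section{Steering Vectors}\label{sec:steer}

\subsection{The Upper Bound}

We first record what is achieved by solving scalar games from scratch. The estimate is that of Blackwell for $\rho=0$ and of Shimkin for $\rho>0$. A proof is included because we need inexact solutions that are kept for a whole epoch.

\begin{algorithm}[Blackwell's strategy in $K$ epochs]\label{alg}
In the first epoch, and in any epoch that starts with the average reward in $S$, play arbitrarily. In every other epoch:
\begin{itemize}
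\item[1.] Let $s$ be the projection of the current average reward $\br$ onto $S$, and set $w=(\br-s)/\|\br-s\|$.
\item[2.] Compute $x\in X$ with $\max_{y\in Y}x^\top A_wy\le\val(w)+\eps$.
\item[3.] Play $x$ throughout the epoch.
\end{itemize}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Let $S$ be approachable and $\rho$-smooth, with $\rho\in[0,1]$, and let $\eps\in(0,1]$. If $T\ge K\ge24K_*(1+\ln(1+\rho/\eps))$, then Algorithm \ref{alg} guarantees $\dist(\br_T,S)\le3\eps$.
\end{proposition}

\proof
Let epoch $k$ have length $T_k$ and end at time $t_k$. Put $\Phi_k=t_k\dist(\br_{t_k},S)$ and $\Phi_0=0$. By Theorem \ref{thm:black}(iii), $S$ meets $B_2$, so every point of $B_2$ is within distance $2$ of $S$. Convexity of the distance gives $\Phi_k\le\Phi_{k-1}+2T_k$.

Suppose that $\Phi_{k-1}>\eps T$. Let $s,w$ be as in step 1, and let $s+v$ be the average reward during epoch $k$. Then $\|v\|\le4$. Also $\inner{w}{v}\le\eps$, because $\val(w)\le h_S(w)=\inner{w}{s}$. The set $S$ contains the ball of radius $\rho$ around $s-\rho w$, and
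$$
t_k\big(\br_{t_k}-(s-\rho w)\big)=(\Phi_{k-1}+\rho t_k)\,w+T_kv .
$$
Using $\|aw+z\|\le a+\inner{w}{z}+\|z\|^2/(2a)$ for $a>0$, we obtain
$$
\Phi_k\le\Phi_{k-1}+\eps T_k+\frac{8T_k^2}{\eps T+\rho t_k}\,.
$$
Now $T_k\le2T/K$, and $\sum_kT_k/(\eps T+\rho t_k)\le\Lambda:=\int_0^1(\eps+\rho u)^{-1}du$. Summing from the last $k$ with $\Phi_k\le\eps T$ gives
$$
\dist(\br_T,S)\le2\eps+\frac{4+16\Lambda}{K}\,.
$$
Finally, $\frac12\le\Lambda\le(1+\ln(1+\rho/\eps))/(\eps+\rho)$.
\qed

By Proposition \ref{prop:known}(a,b), the resulting cost is $\tilde O(K_*\eps^{-2/3})$ in finite games and $\tilde O(K_*\eps^{-1})$ in Euclidean games.

\subsection{A Converse}

An arbitrary strategy need not have steering vectors. Nature can, however, impose its own, provided that they form a martingale. The device is familiar from games with incomplete information \cite{AM}, where the martingale consists of posterior beliefs.

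\begin{lemma}\label{lem:steer}
Let $(w_t)_{t\le T}$ be a martingale with $\|w_t\|\le2$, with respect to a filtration to which $(r_t)$ is adapted. If $\E\,\dist(\br_T,S)\le\eps$ and $\E\,h_S(w_T)\le\eps$, then
$$
\E\,\frac1T\sum_{t=1}^T\inner{w_t}{r_t}\le3\eps .
$$
\end{lemma}

\proof
Since $\E\inner{w_t}{r_t}=\E\inner{w_T}{r_t}$, the left-hand side equals $\E\inner{w_T}{\br_T}$. Moreover $\inner{w_T}{\br_T}\le h_S(w_T)+\|w_T\|\,\dist(\br_T,S)$.
\qed

If the scalar games along the martingale have value zero and Nature plays best responses in them, the agent must therefore solve most of these games to accuracy $O(\eps)$. Against a ball of radius $\rho$, the martingale can afford about $K_*$ steps of length $\eps$. Our task is to construct games in which such steps keep presenting new problems, and in which work on one problem does not help with the others.

\section{Finite Games}\label{sec:finite}

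This section proves the following product theorem.

\begin{theorem}\label{thm:finite}
There are absolute constants $c,\eps_0>0$ with the following property. For all $\eps\le\eps_0$, $\rho\in[0,1]$ and $n\ge1$, there are action sets $I=J$ and a ball $S\subset\reals^d$ of radius $\rho$, with $|I|,d\le(n/\eps)^{12}$, such that every strategy that $\eps$-approaches $S$ in finite games satisfies
$$
T\ge cK_*\qquad\text{and}\qquad N\ge cK_*\,Q(n,200\eps).
$$
Here $Q=Q_D$ for deterministic strategies and $Q=Q_R$ for randomized ones.
\end{theorem}

Together with Propositions \ref{prop:known} and \ref{prop:upper}, this determines the cost.

\begin{corollary}\label{cor:finite}
For $\rho\in[0,1]$, the optimal worst-case cost of $\eps$-approaching a $\rho$-smooth target in finite games is $\tilde\Theta(K_*\eps^{-2/3})$. In particular, it is $\tilde\Theta(\eps^{-8/3})$ for general convex targets and $\tilde\Theta(\eps^{-5/3})$ for fixed $\rho>0$.
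\end{corollary}

Throughout the section $\eps$ is sufficiently small, and
$$
\gamma=200\eps,\qquad K=\Big\lfloor\frac{\eps}{2\gamma^2(\eps+\rho)}\Big\rfloor,\qquad L=\lceil(n/\eps)^{10}\rceil,\qquad Q=Q(n,\gamma).
$$
Thus $K=\Theta(K_*)$ and $K\le\eps^{-2}$. We shall prove that $T\ge K$ and $N>KQ/20$.

\subsection{A Skew-Symmetric Game}

Let $d=KL+1$, and denote the basis vectors by $e_0$ and $e_{k,l}$, for $k\in[K]$ and $l\in[L]$. The target $S$ is the ball of radius $\rho$ centered at $-\rho e_0$. It contains the origin, and
\begin{equation}\label{eq:ball}
h_S(e_0+\omega)=\rho\big(\sqrt{1+\|\omega\|^2}-1\big)\le\tfrac{\rho}{2}\|\omega\|^2\qquad\text{for }\omega\perp e_0 .
\end{equation}

An action of either player is a tuple
$$
i=(k,l,\sigma,\alpha)\in[K]\times[L]\times\{-1,1\}\times[n]^2 .
$$
Its {\em label} is $\lambda(i)=(k,l,\sigma)$, and labels are ordered lexicographically. Put $g_{(k,l,\sigma)}=\sigma e_{k,l}-\gamma e_0$, and define
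$$
r^0(i,j)=\begin{cases}
g_{\lambda(j)} & \text{if }\lambda(i)<\lambda(j),\\
-g_{\lambda(i)} & \text{if }\lambda(i)>\lambda(j),\\
0 & \text{if }\lambda(i)=\lambda(j).
\end{cases}
$$
For $x\in\reals^I$, let $\hat x$ be the vector indexed by $(k,l,\alpha)$ that results from summing over $\sigma$. Our reward functions are
\begin{equation}\label{eq:game1}
r(x,y)=\tfrac15\big(r^0(x,y)+(\hat x^\top M\hat y)\,e_0\big),
\end{equation}
where the unknown matrix $M$ is skew-symmetric with entries in $[-3,3]$. Then $\|r(i,j)\|\le\|r(i,j)\|_1\le1$. Since $r(y,y)=0\in S$ for every $y$, the target is approachable for every such $M$.

Scalar games will be placed in $M$ by von Neumann's symmetrization \cite{BvN}. For $A\in[-1,1]^{n\times n}$, let $A^\sharp$ be the skew-symmetric $n^2\times n^2$ matrix with entries $A^\sharp_{(i,j),(i',j')}=A_{ij'}-A_{i'j}$. Note that $\|A^\sharp\|\le2n^2$. If $\xi\in\reals^{[n]^2}$ has marginals $\xi^1,\xi^2$, then
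$$
(\xi^\top A^\sharp)_{(i',j')}=(A^\top\xi^1)_{j'}-(A\xi^2)_{i'} .
$$
Multiplying a vector by $A^\sharp$ thus takes one product with $A$. When $\xi$ is a probability vector, the largest coordinate of $\xi^\top A^\sharp$ is $\gap_A(\xi^1,\xi^2)$. We denote by $\iota_{k,l}$ the matrix that embeds $\reals^{[n]^2}$ as the block of coordinates $(k,l,\cdot)$.

\subsection{Nature's Strategy}

In epoch $k$, Nature uses an index $l_k\in[L]$, a matrix $A_k\in[-1,1]^{n\times n}$, and a sign $\sigma_k$. The sign is a fair coin toss, independent of $l_1,\dots,l_k$, of the earlier signs, and of the play before epoch $k$. For stages $t$ in this epoch, set
$$
w_t=e_0+2\gamma\sum_{k'\le k}\sigma_{k'}e_{k',l_{k'}} .
$$
This is a martingale. With at most $K$ epochs we have $\|w_t-e_0\|^2\le4\gamma^2K\le2\eps/(\eps+\rho)$. Hence $\|w_t\|\le2$, and $h_S(w_t)\le\eps$ by \eqref{eq:ball}.

Write $\lambda_k=(k,l_k,\sigma_k)$. During epoch $k$ we have $\inner{w_t}{g_{\lambda_k}}=\gamma$, while $\inner{w_t}{g_\lambda}\le-\gamma$ for all $\lambda>\lambda_k$. Consequently, if $\lambda(j)=\lambda_k$, then
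\begin{equation}\label{eq:label}
\inner{w_t}{r^0(i,j)}\ge\gamma\,\mathbf 1\{\lambda(i)\ne\lambda_k\}\qquad\text{for all }i .
\end{equation}

This already gives $T\ge K$. Otherwise take $M=0$, and let each stage be an epoch, in which Nature tosses $\sigma_k$ after $x_k$ is chosen and plays an action with label $(k,1,\sigma_k)$. The expected weight that $x_k$ gives to this label is at most $1/2$. So $\E\inner{w_k}{r_k}\ge\gamma/10>3\eps$ at every stage, contrary to Lemma \ref{lem:steer}.

From now on there are $K$ epochs. At stage $t$ of epoch $k$, let $\xi_t=\iota_{k,l_k}^\top\hat x_t$, and let $a_t$ be the sum of its coordinates. Nature plays $(k,l_k,\sigma_k,\alpha_t)$, where $\alpha_t$ is the first maximal coordinate of $\xi_t^\top A_k^\sharp$. We say that the epoch is {\em solved} if, at one of its stages, $a_t>0$ and the marginals of $\xi_t/a_t$ have gap at most $\gamma$ in $A_k$.

\begin{lemma}\label{lem:solved}
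Suppose that $\E\,\dist(\br_T,S)\le\eps$, and that every entry of $M$ is within $\eps$ of the corresponding entry of
$$
\bar M=\sum_{k=1}^K\iota_{k,l_k}A_k^\sharp\,\iota_{k,l_k}^\top .
$$
Then the expected number of unsolved epochs is at most $K/6$.
\end{lemma}

\proof
By \eqref{eq:game1} and \eqref{eq:label}, at any stage $t$ of epoch $k$,
$$
5\inner{w_t}{r_t}\ge\gamma(1-a_t)+\max_\alpha(\xi_t^\top A_k^\sharp)_\alpha-\eps
\ge\gamma\,\mathbf 1\{\text{epoch $k$ is unsolved}\}-\eps .
$$
Let $u$ be the expected number of unsolved epochs. Each epoch has at least $T/(2K)$ stages, so Lemma \ref{lem:steer} gives $\gamma u/(2K)-\eps\le15\eps$. Hence $u\le0.16K$.
\qed

\subsection{Hiding the Scalar Games}

It would not suffice to take $M=\bar M$. A single call would then multiply all the matrices $A_k$ at once, and the agent could solve the $K$ games in parallel. We perturb $\bar M$ slightly, so that nothing about $A_k$ can be learned before epoch $k$.

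\medskip\noindent{\bf Proof of Theorem \ref{thm:finite}:}\ \
We treat deterministic strategies here. The extension to randomized ones is in the Appendix. Suppose that $N\le KQ/20$, so that $Q\ge1$ and $N\le Kn$.

Refer to stages and oracle calls as {\em operations}, and assign each call to the epoch of the next stage. An operation depends on $M$ only through at most two multiplications: $M\hat x$ and $M\hat y$ for a call, and $M\hat x_t$ for a stage. Let $P_k$ be the orthogonal projection onto the span of all vectors multiplied before epoch $k$. Its rank is at most $2N$, and therefore
\begin{equation}\label{eq:lev}
\sum_{l=1}^L\|P_k\iota_{k,l}\|_F^2\le2N .
\end{equation}
Define the skew-symmetric matrix
\begin{equation}\label{eq:Mk}
M_k(A)=(\Id-P_k)\,\iota_{k,l_k}A^\sharp\iota_{k,l_k}^\top\,(\Id-P_k).
\end{equation}
We generate the play epoch by epoch, using the matrix $\sum_{k'\le k}M_{k'}(A_{k'})$ in epoch $k$. The matrix $M_k(A)$ annihilates every vector that was multiplied earlier. The play is thus the same as if $M=\sum_{k\le K}M_k(A_k)$ had been used from the start.

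At the beginning of epoch $k$, use \eqref{eq:lev} to choose $l_k$ with $\|P_k\iota_{k,l_k}\|^2\le2N/L$. For every $A\in[-1,1]^{n\times n}$,
\begin{equation}\label{eq:close}
\big\|M_k(A)-\iota_{k,l_k}A^\sharp\iota_{k,l_k}^\top\big\|\le2\|P_k\iota_{k,l_k}\|\,\|A^\sharp\|\le4n^2\sqrt{2N/L}\le\eps/K ,
\end{equation}
where the last step uses $32n^4NK^2/\eps^2\le32n^5\eps^{-8}\le L$. Next toss $\sigma_k$.

To choose $A_k$, consider the following algorithm for a scalar game $A$. It starts from the history generated so far, and simulates epoch $k$ with $A$ in the role of $A_k$. As soon as the epoch is solved, it outputs the marginals of $\xi_t/a_t$. It gives up if the epoch ends unsolved, or if a $Q$-th product with $A$ is required. Each operation takes at most two products with $A$. For a call these give $M_k(A)\hat x$ and $M_k(A)\hat y$, and for a stage they give $M_k(A)\hat x_t$ and $\xi_t^\top A^\sharp$.

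This algorithm is deterministic and makes fewer than $Q$ products, so it fails on some matrix. Let $A_k$ be such a matrix. Then epoch $k$ either is unsolved or contains at least $Q/2$ operations. The second alternative occurs in at most $2N/Q\le K/10$ epochs, so at least $9K/10$ epochs are unsolved.

By \eqref{eq:close}, $\|M-\bar M\|\le\eps$. For every sequence of signs we have therefore produced a play of the given strategy in a game of the form \eqref{eq:game1}, and this play must satisfy $\dist(\br_T,S)\le\eps$. Lemma \ref{lem:solved} now gives a contradiction.
\qed

\begin{remark}[The orthant]\label{rem:orthant}
{\rm The bound for $\rho=0$ also applies to the problem of keeping $m$ average payoffs, each with values in $[-1,1]$, below $\eps$. Take $d$ columns of a Hadamard matrix of order at most $2d$, and let $\Sigma$ consist of the resulting rows and their negatives. The payoffs $\inner{s}{r}$, $s\in\Sigma$, lie in $[-1,1]$ because $\|r(i,j)\|_1\le1$, and they vanish when $x=y$. Orthogonality of the columns gives $\max_{s\in\Sigma}\inner{s}{\br_T}\ge\|\br_T\|$. The problem thus costs $\tilde\Omega(\eps^{-8/3})$, with $m\le4d$. When the $m$ payoffs are external regrets, exponential weights solve it at cost $O(\eps^{-2}\ln m)$.}
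\end{remark}

\section{Euclidean Games}\label{sec:euclid}

The preceding construction uses many payoff coordinates to make the next scalar game unpredictable. In Euclidean games three coordinates suffice, and the target can be any set that is sufficiently pointed somewhere.

\begin{assumption}\label{ass}
$d\ge3$ and $0\in S$. There are orthonormal vectors $e_0,e_1,e_2$ and numbers $\theta\in(0,1]$, $\rho\in[0,1/\theta]$ such that
$$
h_S(e_0+\omega)\le\tfrac\rho2\|\omega\|^2\qquad\text{for all }\omega\in\mathrm{span}\{e_1,e_2\}\text{ with }\|\omega\|\le\theta .
$$
\end{assumption}

\begin{theorem}\label{thm:euclid}
Let Assumption \ref{ass} hold. There are $c,\eps_0>0$, depending only on $\theta$, with the following property. For every $\eps\le\eps_0$ there are sets $X,Y$, of dimension polynomial in $1/\eps$, such that every deterministic or randomized strategy that $\eps$-approaches $S$ in Euclidean games satisfies
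$$
T\ge\frac{cK_*}{\ln(1/\eps)}\qquad\text{and}\qquad N\ge\frac{cK_*}{\eps\ln^2(1/\eps)}\,.
$$
\end{theorem}

\begin{corollary}\label{cor:euclid}
Let $d\ge3$. After a suitable translation of $S$, the optimal worst-case cost of $\eps$-approaching $S$ in Euclidean games is
\begin{itemize}
\item[(a)] $\tilde\Theta(\eps^{-3})$ for every fixed polyhedron with a vertex, such as a polytope or an orthant;
\item[(b)] $\tilde\Theta(\eps^{-2})$ for every fixed compact set that is $\rho$-smooth for some $\rho>0$;
\item[(c)] $\tilde\Theta(K_*/\eps)$ for a ball of radius $\rho$, uniformly in $\rho\in[0,1]$.
\end{itemize}
\end{corollary}

\proof
The upper bounds follow from Proposition \ref{prop:upper}. For (a), move a vertex to the origin and take $e_0$ in the interior of its normal cone. Then $h_S=0$ near $e_0$. For (b) and (c), enclose $S$ in a ball that touches it, move a contact point to the origin, and use \eqref{eq:ball} with the radius of that ball.
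\qed

The condition $d\ge3$ is needed in (a). For $d=2$ the agent can solve the scalar games for an $\eps$-net of directions in advance, at a total cost of $O(\eps^{-2})$.

For the rest of the section $\eps$ is sufficiently small in terms of $\theta$, and
$$
n=\Big\lfloor\frac1{800\eps}\Big\rfloor,\qquad H=\Big\lfloor\frac{n}{16\sqrt{\ln n}}\Big\rfloor,\qquad R=\Big\lfloor\frac{\theta H}{2}\Big\rfloor,
$$
$$
K=\Big\lfloor\frac{R^2\eps}{10(\eps+\rho)}\Big\rfloor,\qquad N_0=\Big\lfloor\frac{10^{-6}Kn}{\ln n}\Big\rfloor .
$$
Then $K$ is of order $K_*/\ln(1/\eps)$, so it suffices to prove that $T\ge K$ and $N>N_0$. All rewards will lie in the span of $e_0,e_1,e_2$, which we identify with $\reals^3$.

\subsection{A Game with Three Payoff Coordinates}

In the game below, the agent has to name the direction of the steering vector. To name a direction in a given small cell, it must also present the solution of a linear system attached to that cell.

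For $l\in\{-H,\dots,H\}^2$, define the cell
$$
C_l=\{(1,u):\ u\in\reals^2,\ \|u-l/H\|_\infty\le1/(2H)\}.
$$
Add two more cells, the faces $\{p_1=1\}$ and $\{p_2=1\}$ of the cube of points $(p_0,p_1,p_2)\in[-1,1]^3$. We let $l$ range over all $m=(2H+1)^2+2$ cells. The cells are convex, they lie in $2B_2$, and every line through the origin meets one of them.

Let $D$ be a large dimension. Identify $\reals^m$ with the first $m$ coordinates of $\reals^D$, and denote their basis vectors by $b_l$. An action of the agent is $x=(a,(p_l)_l,z,s)$, where
$$
a\in\reals^m\text{ is a probability vector},\qquad p_l\in a_lC_l,\qquad z,s\in\reals^D,\quad\|z\|,\|s\|\le2 .
$$
An action of Nature is $y=((y_l)_l,y')$, where $y_l\in\reals^3$, $y'\in\reals^D$, $\sum_l\|y_l\|^2\le1$ and $\|y'\|\le1$. Both action sets are compact and convex. For an unknown orthogonal matrix $U$, put
\begin{align}
\res(x)&=\frac{a}{\sqrt n}-(\Id-U)z-\frac sn\,,\nonumber\\
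r(x,y)&=\frac1{32}\Big(\sum_lp_l\times y_l+\inner{y'}{\res(x)}\,e_0\Big),\label{eq:game2}
\end{align}
where $\times$ is the cross product. Actions satisfy $\|x\|\le4$ and $\|y\|\le2$, and $\|r(x,y)\|\le\frac18\|x\|\,\|y\|$ for arbitrary vectors. In the variables $x/4$ and $y/2$ this is therefore a Euclidean game.

Suppose that
\begin{equation}\label{eq:good}
|\inner{b_l}{U^jb_l}|\le1/n\qquad\text{for all $l$ and all }1\le j\le n .
\end{equation}
Then $S$ is approachable. Indeed, given $w\in\reals^3$, choose a cell $l$ and a point $p_l\in C_l$ with $w\times p_l=0$. Let $a=b_l$ and
$$
z=\frac1{\sqrt n}\sum_{j=0}^{n-1}\Big(1-\frac jn\Big)U^jb_l,\qquad s=\frac1{\sqrt n}\sum_{j=1}^nU^jb_l .
$$
By \eqref{eq:good}, $\|z\|^2\le2$ and $\|s\|^2\le2$. Summation by parts gives $\res(x)=0$. Hence $\inner{w}{r(x,y)}=0$ for all $y$. For $w\in\reals^d$ we apply this to its projection onto $\reals^3$, and obtain $\val(w)\le0\le h_S(w)$.

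Now let $w=(1,l/H)$ with $\|l\|_\infty\le H/2$. Nature's best response to $x$ yields
\begin{equation}\label{eq:br}
32\max_y\inner{w}{r(x,y)}=\Big(\sum_{l'}\|w\times p_{l'}\|^2\Big)^{1/2}+\|\res(x)\|\ \ge\ 0 .
\end{equation}
The first term forces the agent to concentrate on the cell $l$.

\begin{lemma}\label{lem:conc}
If $a_l\le1/2$, the first term on the right of \eqref{eq:br} is at least $1/n$.
\end{lemma}

\proof
Let $\delta_{l'}=\min_{p\in C_{l'}}\|w\times p\|$. Up to sign, the coordinates of a cross product are its $2\times2$ minors, so $\|w\times(1,u)\|\ge\|u-l/H\|$. Thus $\delta_{l'}\ge j/(2H)$ for each of the at most $8j$ grid cells with $\|l'-l\|_\infty=j\ge1$. For the face $\{p_i=1\}$, the minor $1-w_ip_0$ is at least $1/2$. Therefore
$$
\sum_{l'\ne l}\delta_{l'}^{-2}\le32H^2\sum_{j=1}^{2H}\frac1j+8\le64H^2\ln H\le\frac{n^2}4\,.
$$
By the Cauchy--Schwarz inequality,
$$
\frac12\le\sum_{l'\ne l}a_{l'}\le\frac n2\Big(\sum_{l'\ne l}a_{l'}^2\delta_{l'}^2\Big)^{1/2}\le\frac n2\Big(\sum_{l'}\|w\times p_{l'}\|^2\Big)^{1/2}.
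$$
\qed

\subsection{The Cost of Many Linear Systems}

To make the second term in \eqref{eq:br} small, the agent has to solve a linear system with matrix $\Id-U$. All cells share this matrix, and their right-hand sides are known in advance. The next lemma shows that each cell nevertheless requires $\Omega(n)$ multiplications on average, however the queries combine different cells.

\begin{lemma}\label{lem:haar}
Let $n\ge864$ and $m,q\ge1$, and let $D$ be at least a suitable fixed polynomial in $m,n,q$. Let $U$ be uniformly distributed over the orthogonal $D\times D$ matrices. Consider any adaptive randomized algorithm that multiplies at most $q$ vectors by $U$ or $U^\top$. With probability at least $0.99$, condition \eqref{eq:good} holds, and there is a set $\cB$ of at most $2600\,q/n$ indices such that
$$
\Big\|\frac a{\sqrt n}-(\Id-U)z\Big\|\ge\frac3n
$$
whenever $a\in\reals^m$ is a probability vector with $a_l\ge1/2$ for some $l\notin\cB$, and $z$ is a vector of norm at most $2$ that the algorithm multiplied by $U$.
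\end{lemma}

The proof is given in the Appendix. It maintains a dual certificate for each cell, and shows that one multiplication adds only a constant to the total squared norm of the certificates.

\medskip\noindent{\bf Proof of Theorem \ref{thm:euclid}:}\ \
Take $D$ and $U$ as in Lemma \ref{lem:haar}, with $q=2N_0$. Independently of $U$, let $l_0=0,l_1,\dots,l_K$ be a simple random walk on $\mathbb Z^2$, stopped when $\|l_k\|_\infty=R$. During epoch $k$, Nature sets $w_t=(1,l_k/H)$ and plays the best response in \eqref{eq:br}. That is, it normalizes the two vectors $(w_t\times p_l)_l$ and $\res(x_t)$, leaving a zero vector unchanged.

The sequence $(w_t)$ is a martingale with $\|w_t-e_0\|\le\theta$. Since $\E\|l_k\|^2\le K$, the walk is stopped with probability at most $K/R^2\le0.1$, and Assumption \ref{ass} gives $\E\,h_S(w_t)\le\rho K/(2H^2)\le\eps$. Lemma \ref{lem:steer} shows that, for every $U$ satisfying \eqref{eq:good},
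\begin{equation}\label{eq:three}
\E\Big[\frac1T\sum_t\inner{w_t}{r_t}\ \Big|\ U\Big]\le3\eps<\frac1{256n}\,.
\end{equation}
By \eqref{eq:br}, every term of this sum is nonnegative.

Suppose first that $T<K$. Let each stage be an epoch, with the step of the walk taken after $x_t$ is chosen. At most one of the four possible new positions has weight above $1/2$. By Lemma \ref{lem:conc}, $\inner{w_t}{r_t}\ge1/(32n)$ with probability at least $0.9\cdot\frac34$. This contradicts \eqref{eq:three}, so $T\ge K$.

Now use $K$ epochs, and suppose that $N\le N_0$. An oracle call is answered from $Uz$ and $U^\top y'$. Nature's action and the reward at stage $t$ are computed from $Uz_t$. The whole interaction is thus an algorithm with at most $2N_0$ multiplications, among them $Uz_t$ for every $t$, and Lemma \ref{lem:haar} applies to it.

Let $\nu_l$ be the number of visits to $l$ at times $1,\dots,K$ by the walk without stopping. This walk returns to its starting point after $2j$ steps with probability $\big(\binom{2j}{j}4^{-j}\big)^2\le1/(2j)$. Hence $\E\sum_l\nu_l^2\le K(2+\ln K)\le4K\ln n$. With probability at least $1-0.01-0.1-0.1>1/2$, the following three events therefore occur together: the conclusions of Lemma \ref{lem:haar} hold, the walk is not stopped, and $\sum_l\nu_l^2\le40K\ln n$. In that case the number of epochs with $l_k\in\cB$ is
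$$
\sum_{l\in\cB}\nu_l\le\Big(|\cB|\sum_l\nu_l^2\Big)^{1/2}\le\Big(\frac{5200N_0}{n}\cdot40K\ln n\Big)^{1/2}\le\frac K2\,.
$$
This estimate is pathwise, so it is valid even though $\cB$ depends on the walk.

Consider a stage in an epoch with $l_k\notin\cB$. If $a_{l_k}\le1/2$, Lemma \ref{lem:conc} applies. Otherwise Lemma \ref{lem:haar} gives $\|\res(x_t)\|\ge3/n-\|s_t\|/n\ge1/n$. In both cases $\inner{w_t}{r_t}\ge1/(32n)$. There are at least $T/4$ such stages. Thus, on an event of probability at least $1/2$ on which \eqref{eq:good} holds, the average in \eqref{eq:three} is at least $1/(128n)$. This contradicts \eqref{eq:three}.
\qed

\section{Rates of Convergence}\label{sec:rates}

Theorems \ref{thm:finite} and \ref{thm:euclid} bound $T$ and $N$ separately, and Proposition \ref{prop:upper} meets both bounds at once. Solving them for $\eps$ gives the tradeoff between computation and rate.

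\begin{corollary}
Suppose that the agent may make $qT$ oracle calls in $T$ stages, where $q\ge1$. Up to logarithmic factors, the optimal worst-case value of $\E\,\dist(\br_T,S)$ is
$$
\begin{array}{l|cc}
 & \text{general convex targets} & \text{$\rho$-smooth targets, $\rho>0$ fixed}\\ \hline
\text{finite games} & \rule{0pt}{2.8ex}T^{-1/2}+(qT)^{-3/8} & T^{-1}+(qT)^{-3/5}\\
\text{Euclidean games} & T^{-1/2}+(qT)^{-1/3} & T^{-1}+(qT)^{-1/2}
\end{array}
$$
\end{corollary}

These rates are also attained under a strict limit of $q$ calls in each stage. Run two copies of Algorithm \ref{alg} in alternate epochs, each on its own rewards, and let each copy compute its next action while the other is playing. Convexity of the distance combines the two guarantees.

In particular, Blackwell's rate requires about $T^{1/3}$ calls per stage in finite games and $T^{1/2}$ in Euclidean games. Shimkin's fast rate requires about $T^{2/3}$ and $T$ calls per stage, respectively. A reduction to no-regret learning that uses polylogarithmically many gradients per stage cannot preserve either rate. Nor would it help, in finite games, to know the response function in Theorem \ref{thm:black}(iii), since in the games \eqref{eq:game1} the identity is such a function. Both proofs also apply unchanged to the stronger oracle that returns the entire linear maps $r(x,\cdot)$ and $r(\cdot,y)$.

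Our bounds count oracle calls. They are not lower bounds on the running time for explicitly listed payoffs, where one entry is much cheaper to read than a gradient. We also leave two questions open. One is the cost of finite games when the payoff dimension $d$ is fixed. The other is whether the agent can save calls when its random choice of $x_t$ is concealed from Nature, so that it need only sample from a good mixed action rather than compute one.

\appendix
\section*{Appendix}

{\bf Proof of Theorem \ref{thm:finite} for randomized strategies:}\ \
The proof of $T\ge K$ and Lemma \ref{lem:solved} already cover this case. Suppose again that $N\le KQ/20$, now with $Q=Q_R(n,\gamma)$. The matrices \eqref{eq:Mk} depend on the agent's coins, so they no longer define a game that is fixed in advance. We remove this dependence by adding Gaussian noise. A related use of noise to conceal a planted signal from matrix-vector queries appears in \cite{SER}.

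Let $G$ be skew-symmetric, with independent standard normal entries above the diagonal, and let $\tau^2=\eps^2/(2\ln(100|I|^2))$. By a union bound, all entries of $\tau G$ lie in $[-\eps,\eps]$ with probability at least $0.99$. Draw $l_1,\dots,l_K$ independently and uniformly from $[L]$. For fixed matrices $A_1,\dots,A_K$ we compare two experiments, in both of which Nature plays as in Section \ref{sec:finite}.
\begin{itemize}
\item In the {\em real} experiment, $M=\tau G+\bar M$ throughout.
\item In the {\em auxiliary} experiment, epoch $k$ uses $\tau G+\sum_{k'\le k}M_{k'}(A_{k'})$.
\end{itemize}
In the real experiment, $M$ is independent of the agent's coins and of the signs. Applying Lemma \ref{lem:solved} conditionally on $G$ and $(l_k)$, we find that the expected number of unsolved epochs is at most $K/6+K/100$.

The matrices $A_k$ are chosen successively, using the auxiliary experiment. Given $A_1,\dots,A_{k-1}$, consider the randomized algorithm that, on input $A$, draws all the random variables and simulates the first $k-1$ epochs. This needs no access to $A$. It then simulates epoch $k$ with $A_k=A$, and stops as in the deterministic proof. It makes fewer than $Q$ products, so there is a matrix $A_k$ on which it fails with probability above $1/3$. Later matrices do not affect the first $k$ epochs of this experiment. Hence, with probability above $1/3$, epoch $k$ is unsolved or contains at least $Q/2$ operations. The expected number of unsolved epochs in the auxiliary experiment is thus at least $K/3-K/10$.

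Let the {\em transcript} consist of the agent's coins, all $l_k$ and $\sigma_k$, and then the results of the successive multiplications. It determines the play and the set of unsolved epochs. We will have a contradiction once we show that its laws in the two experiments are within $1/100$ in total variation.

Let $V$ be the span of the vectors multiplied so far. In both experiments the current matrix agrees with all earlier answers. We may therefore take the next vector $u$ to be a unit vector orthogonal to $V$. By skew-symmetry, the component of the answer in $V+\reals u$ is determined by the earlier answers, by the same formula in both experiments. Let $\Pi$ project onto $(V+\reals u)^\perp$. The transcript so far reveals $G$ only through its action on $V$. By orthogonal invariance, $\Pi Gu$ is conditionally a standard normal vector in the range of $\Pi$.

Write $B_j=\iota_{j,l_j}A_j^\sharp\iota_{j,l_j}^\top$, and suppose that we are in epoch $k$. For $j\le k$ we have $P_ju=0$ and $\Pi P_j=0$, so that $\Pi M_j(A_j)u=\Pi B_ju$. The new component of the answer is thus normal with covariance $\tau^2\Pi$. Its mean is $\Pi\sum_{j\le k}B_ju$ in the auxiliary experiment, and $\Pi\sum_{j\le K}B_ju$ in the real one. As the $B_j$ have orthogonal ranges, the squared distance between the means is at most $4n^4\sum_{j>k}\|\iota_{j,l_j}^\top u\|^2$.

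The vectors $u$ that occur before epoch $j$ form an orthonormal basis of the range of $P_j$. The chain rule for relative entropy therefore gives
$$
\mathrm{KL}(\text{auxiliary}\,\|\,\text{real})\le\frac{2n^4}{\tau^2}\sum_{j=1}^K\E_{\rm aux}\|P_j\iota_{j,l_j}\|_F^2 .
$$
In the auxiliary experiment $P_j$ is independent of $l_j$. By \eqref{eq:lev}, each expectation is at most $2N/L$. The relative entropy is consequently at most
$$
\frac{4n^4NK}{\tau^2L}\le8\,(n/\eps)^{-4}\ln\big(100(n/\eps)^{24}\big).
$$
This tends to zero with $\eps$, uniformly in $n$, and Pinsker's inequality completes the proof.
\qed

\noindent{\bf Proof of Lemma \ref{lem:haar}:}\ \
Discard multiplications whose results follow from earlier ones, and orthogonalize the rest. After $i$ steps the algorithm knows orthonormal vectors $u_1,\dots,u_i$ and their images $v_j=Uu_j$. In a {\em forward} step it chooses a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$, and receives $v_i=Uu_i$. By invariance of the law of $U$, this answer is conditionally uniform on the unit sphere of $\{v_1,\dots,v_{i-1}\}^\perp$. A {\em backward} step, which multiplies by $U^\top$, is the same with $u$ and $v$ interchanged. Every vector that was multiplied by $U$ lies in the span of the $u_i$.

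Let $\cK_i$ be the span of the vectors $b_l$, of all $u_j,v_j$ with $j<i$, and of the vector chosen in step $i$. Call the answer {\em $\eta$-fresh} if its projection onto $\cK_i$ has norm at most $\eta$. The expected squared norm of this projection is at most $(m+2q)/(D-q)$. All answers are therefore $\eta$-fresh, except with probability
\begin{equation}\label{eq:fresh}
\frac{q(m+2q)}{\eta^2(D-q)}\,.
\end{equation}

To obtain \eqref{eq:good}, apply this to the algorithm that computes $Ub_l,\dots,U^nb_l$, with $n$ in place of $q$ and $\eta=n^{-3/2}$. Each $U^jb_l$ is a unit vector in the span of at most $n$ orthonormal fresh answers. Hence $|\inner{b_l}{U^jb_l}|\le\eta\sqrt n=1/n$. For polynomially large $D$, this holds for all $l$ with probability at least $0.995$.

Return to the given algorithm, and put $\eta=1/(40\sqrt n\,q^{3/2})$. For polynomially large $D$, the probability \eqref{eq:fresh} is at most $0.005$. Assume from now on that all answers are $\eta$-fresh. If $v$ is the answer in step $i$, then
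\begin{equation}\label{eq:pyth}
\|g+\beta v\|^2\le(1+\eta)(\|g\|^2+\beta^2)\qquad\text{for all }g\in\cK_i,\ \beta\in\reals .
\end{equation}

We construct vectors $f_l$ that nearly annihilate every difference $u_i-v_i$. Let $F_0$ be the $D\times m$ matrix with columns $b_l$, and set
$$
F_i=\begin{cases}
F_{i-1}+v_i\alpha_i^\top,\quad\alpha_i=F_{i-1}^\top u_i, & \text{in a forward step},\\
F_{i-1}+u_i\alpha_i^\top,\quad\alpha_i=F_{i-1}^\top v_i, & \text{in a backward step}.
\end{cases}
$$
Denote the columns of $F_i$ by $f_l^{(i)}$, and the final columns by $f_l$. Note that $f_l^{(i-1)}\in\cK_i$.

The main point is that the vectors $\alpha_i\in\reals^m$ stay bounded. Let $\Pi_i$ and $\Pi_i'$ project onto $\{u_1,\dots,u_i\}^\perp$ and $\{v_1,\dots,v_i\}^\perp$, respectively. We claim that
\begin{equation}\label{eq:inv}
\|\Pi_iF_i\|^2\le(1+\eta)^i\qquad\text{and}\qquad\|\Pi_i'F_i\|^2\le(1+\eta)^i .
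\end{equation}
This holds for $i=0$, and by symmetry it suffices to check a forward step. The second bound follows from $\Pi_i'F_i=\Pi_i'\Pi_{i-1}'F_{i-1}$. For the first, take $\zeta\in\reals^m$, and let $g=\Pi_iF_{i-1}\zeta\in\cK_i$ and $\beta=\inner{u_i}{F_{i-1}\zeta}$. Then
$$
\Pi_iF_i\zeta=\Pi_i(g+\beta v_i),\qquad\|g\|^2+\beta^2=\|\Pi_{i-1}F_{i-1}\zeta\|^2 ,
$$
and \eqref{eq:pyth} completes the induction.

In a forward step $u_i=\Pi_{i-1}u_i$, and in a backward step $v_i=\Pi'_{i-1}v_i$. Since $(1+\eta)^q\le3$, the bounds \eqref{eq:inv} give $\|\alpha_i\|^2\le3$. Applying \eqref{eq:pyth} to each column gives $\|f_l\|^2\le3(1+\sum_i\alpha_{i,l}^2)$. Consequently
$$
\sum_l\max\{\|f_l\|^2-3,\,0\}\le3\sum_i\|\alpha_i\|^2\le9q .
$$
Let $\cB=\{l:\|f_l\|^2>n/144\}$. As $n/144-3\ge n/288$, we have $|\cB|\le2600\,q/n$.

It remains to test the residual against $f_l$. A probability vector $a\in\reals^m$ has norm at most $1$ and belongs to every $\cK_i$. Since $|\alpha_{i,l}|\le2$, freshness gives $|\inner{f_l}{a}-a_l|\le2q\eta$. After a forward step $i$,
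$$
\inner{f_l^{(i)}}{u_i-v_i}=\alpha_{i,l}\inner{v_i}{u_i}-\inner{f_l^{(i-1)}}{v_i}.
$$
Because $\|f_l^{(i-1)}\|\le2i-1$, this is at most $(2i+1)\eta$ in absolute value. The same bound holds after a backward step. Each later step changes the inner product with $u_i-v_i$ by at most $4\eta$. Thus $|\inner{f_l}{u_i-v_i}|\le4q\eta$ for all $i$.

If $z=\sum_iz_iu_i$ has norm at most $2$, then $(\Id-U)z=\sum_iz_i(u_i-v_i)$ and $\sum_i|z_i|\le2\sqrt q$. It follows that
$$
\inner{f_l}{a-\sqrt n\,(\Id-U)z}\ge a_l-2q\eta-8\sqrt n\,q^{3/2}\eta\ge a_l-\tfrac14 .
$$
For $l\notin\cB$ we have $\|f_l\|\le\sqrt n/12$. If also $a_l\ge1/2$, then $\|a-\sqrt n\,(\Id-U)z\|\ge3/\sqrt n$, which is the required inequality.
\qed

\end{document}
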